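# Optimal Sample Complexity for Average Reward Markov Decision Processes on General State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of policy learning for uniformly ergodic average reward Markov decision processes (MDPs) on arbitrary state spaces. The next state is a known function of the current state, the action and an i.i.d. noise variable, whose law must be learned from samples. The tabular generative model is the case in which one sample lists a successor for every state-action pair. There, the best existing bound is $O(t_{\rm mix}\epsilon^{-2}\log(|S||A|))$ samples per pair, which is vacuous when $S$ is infinite. We prove that $\Theta(t_{\rm mix}^2\epsilon^{-2}\log|A|)$ samples are necessary and sufficient on general state spaces. The result assumes no smoothness or bound on dimension, hides no logarithm, and is attained without knowledge of the mixing time $t_{\rm mix}$. We also prove that the optimal bias span, which has superseded $t_{\rm mix}$ in the tabular theory, cannot replace it here. With two actions and zero span, no sample size is enough. Our algorithm solves an entropy-regularized dynamic program in which the data are drawn without replacement.

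## 1 Introduction

This paper gives a minimax theory of average reward policy learning in which the state space plays no role. We consider systems of the form
$$X_{j+1}=f(X_j,A_j,\omega_j),\qquad \omega_0,\omega_1,\ldots\ \text{i.i.d. with law }\mu .$$
This is the usual description of inventory, queueing and resource allocation problems. The function $f$ is known. The law $\mu$ of demands or service requirements is available only through data. The state space is typically enormous or continuous.

Wang, Blanchet and Glynn (2024) showed that a finite uniformly ergodic average reward MDP (AMDP) can be solved with $\widetilde O(t_{\rm mix}\epsilon^{-2})$ samples per state-action pair. They closed with three questions. Can prior knowledge of $t_{\rm mix}$ be avoided? Should the complexity depend only on optimal policies, through the bias span $H$? Does the theory extend to general state spaces? For finite MDPs, the first two now have positive answers (Zurek and Chen, 2024, 2025). We answer the third in the model above, and find that the answer to the second is then reversed.

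**Theorem 0 (Informal).** *For uniformly ergodic AMDPs with arbitrary state and noise spaces, the number of noise samples needed to learn an $\epsilon$-optimal stationary policy with probability $2/3$ is*
$$\Theta\left(\frac{t_{\rm mix}^2\log|A|}{\epsilon^2}\right).$$
*If $H$ is bounded in place of $t_{\rm mix}$, no number of samples suffices for all state spaces.*

Theorems 2, 3 and 4 make this precise. The upper bound extends, with logarithmic losses, to geometrically ergodic systems with unbounded rewards (Corollary 1). It also improves the tabular theory, where it identifies the sample size per pair up to an absolute constant (Corollary 2).

**Table 1.** Numbers of noise samples at constant confidence. In the generative model these are samples per state-action pair.

| Origin | State space | Sample size |
|---|---|---|
| Jin and Sidford (2021) | finite | $\widetilde O(t_{\rm mix}\epsilon^{-3})$ |
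| Wang et al. (2024) | finite | $O(t_{\rm mix}\epsilon^{-2}\log(\lvert S\rvert\lvert A\rvert t_{\rm mix}/\epsilon))$ |
| Zurek and Chen (2026a) | finite | $O(H\epsilon^{-2}\log(\lvert S\rvert\lvert A\rvert))$ |
| This paper, upper bound | arbitrary | $O(t_{\rm mix}^2\epsilon^{-2}\log\lvert A\rvert)$ |
| This paper, lower bound | arbitrary | $\Omega(t_{\rm mix}^2\epsilon^{-2}\log\lvert A\rvert)$ |
| This paper, only $H$ bounded | arbitrary | infinite |

### 1.1 Literature Review

**Sample Complexity of Average Reward RL.** Jin and Sidford (2021) analyzed the reduction from AMDPs to discounted MDPs (DMDPs) and proved a lower bound linear in $t_{\rm mix}$. Wang et al. (2024) matched it, and Zurek and Chen (2024) replaced $t_{\rm mix}$ by $H$. Zurek and Chen (2026a) removed every logarithm except $\log(|S||A|/\delta)$. The analyses behind these optimal rates use independence of the samples across state-action pairs and a union bound over the pairs. Neither is available to us.

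**Large State Spaces and Exogenous Noise.** Kearns, Mansour and Ng (2002) showed that the cost of planning need not depend on $|S|$. Their method is a union bound over a look-ahead tree, and its number of simulator calls is exponential in the horizon. Our model is that of Ng and Jordan (2000), whose guarantees depend on the complexity of the policy class and the dynamics. In the same model, Milz and Shapiro (2025) prove central limit theorems, and Wang, Blanchet and Glynn (2026) obtain fast rates under regularity conditions. Wan et al. (2024) give episodic regret bounds that grow with the effective dimension of the noise. We know of no earlier minimax rate for AMDPs that is free of both the state and noise spaces.

### 1.2 Algorithm Methodology

Like Wang et al. (2024), we pass to a DMDP with horizon $T=(1-\gamma)^{-1}$ of order $t_{\rm mix}/\epsilon$. Two new difficulties arise.

First, the learned policy visits states that never occur in the empirical model, so its performance in that model need not carry over. We place the data in an urn and compute an entropy-regularized optimal policy against draws *without replacement*. An exact identity then bounds the change in this policy, when samples are deleted, by the change in the expected optimal value. These changes telescope over the sample size. For a random sample size, a trajectory driven by the urn is therefore close in relative entropy to one driven by fresh noise.

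Second, over $T$ steps the actions can reveal $T\log|A|$ nats about the data. Charging this amount leads to an $\epsilon^{-3}$ rate. We show that uniform ergodicity reduces the charge to $O(t_{\rm mix}\log|A|)$, although the urn-driven process is not stationary and is not assumed to mix.

Several classical ideas enter. These are stability through regularization (Bousquet and Elisseeff, 2002; Tamar et al., 2022), information bounds on selection bias (Russo and Zou, 2016; Xu and Raginsky, 2017), and total variance bounds (Azar et al., 2013). Proposition A.1 is a quantitative, multistage form of the monotonicity of expected sample-average optima (Mak et al., 1999).

## 2 Markov Decision Processes: Definitions

Let the state space $S$ and the noise space $\mathsf W$ be standard Borel. Let $A$ be finite with $|A|\ge2$, and put $L=\log|A|$. The measurable maps $f:S\times A\times\mathsf W\to S$ and $r:S\times A\times \mathsf W\to[0,1]$ are known. The learner receives i.i.d. samples $W_1,\ldots,W_n$ from the unknown law $\mu$. For $z=(s,a)$, write
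$$Ph(z)=\int h(f(z,w))\,\mu(dw),\qquad \bar r(z)=\int r(z,w)\,\mu(dw).$$
Along a trajectory, $Z_j=(X_j,A_j)$.

The generative model corresponds to $\mathsf W=S^{S\times A}$, $f(s,a,w)=w(s,a)$, a product law $\mu$, and a reward that does not depend on $w$.

Let $\Pi$ be the set of measurable stationary randomized policies, and $\Pi_D$ the set of deterministic ones. A policy $\pi$ induces a kernel $P_\pi$ on $S$. The learner must output an element of $\Pi$, so it cannot use the infinite horizon to keep learning.

We write $\operatorname{sp}(h)=\sup h-\inf h$ and $\|p-q\|_{\rm TV}=\sup_E|p(E)-q(E)|$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Discounted MDPs

For $\gamma\in(0,1)$, let $v^\pi(s)=E_s^\pi\sum_{j\ge0}\gamma^j\bar r(Z_j)$ and $v^*=\sup_{\pi\in\Pi} v^\pi$. The function $v^*$ is the unique bounded measurable solution of
$$v^*(s)=\max_a\{\bar r(s,a)+\gamma Pv^*(s,a)\}.$$
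It is attained by a policy in $\Pi_D$.

### 2.2 Average Reward MDPs

We use the mixing assumption of Wang et al. (2024), which concerns deterministic policies only.

**Assumption 1 (Uniformly Ergodic MDP).** *Every $\pi\in\Pi_D$ has an invariant law $\eta_\pi$, and*
$$t_{\rm mix}:=\sup_{\pi\in\Pi_D}\inf\Big\{m\ge1:\sup_s\|P_\pi^m(s,\cdot)-\eta_\pi\|_{\rm TV}\le\tfrac14\Big\}<\infty .$$

**Lemma 1.** *Let $t\ge t_{\rm mix}$ be an integer and let $\gamma\in(0,1)$.*

*(i) $\operatorname{sp}(v^*)\le2t$, and $\operatorname{sp}(v^\pi)\le8t$ for all $\pi\in\Pi$.*

*(ii) For each $\pi\in\Pi$ there is a number $\alpha^\pi$, independent of $\gamma$, such that for all $s$ and $k$,*
$$\Big|E_s^\pi\sum_{j<k}\bar r(Z_j)-k\alpha^\pi\Big|\le8t,\qquad |(1-\gamma)v^\pi(s)-\alpha^\pi|\le8t(1-\gamma).$$

*(iii) Let $g:S\times A\to[0,B]$ be measurable, with $\int g(s,\pi(s))\,\eta_\pi(ds)\le\rho$ for all $\pi\in\Pi_D$. Under any nonanticipative control and for $i<k$, the conditional expectation of $\sum_{j=i}^{k-1}g(Z_j)$ given the history through $A_i$ is at most $k\rho+2tB$.*

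The proof is in Appendix D. For finite spaces, a related comparison of randomized and deterministic policies appears in Zurek and Chen (2026b). We call $\alpha^\pi$ the *long run average reward* of $\pi$, and set $\bar\alpha=\sup_{\pi\in\Pi}\alpha^\pi$.

## 3 Optimal Sample Complexities under Noise Sampling

### 3.1 A Sample Efficient Algorithm for Uniformly Ergodic DMDPs

It is convenient to work with the cost $c=1-r$. Fix a temperature $\tau>0$. For a list $D=(w_1,\ldots,w_m)$, let $D^{-i}$ be the list with $w_i$ deleted. Starting from $U(s;\emptyset)=0$, define
$$
\begin{aligned}
Q(z;D)&=\frac1m\sum_{i=1}^m\big[c(z,w_i)+\gamma U(f(z,w_i);D^{-i})\big],\\
U(s;D)&=-\tau\log\Big(\frac1{|A|}\sum_a e^{-Q(s,a;D)/\tau}\Big),\\
\pi(a|s;D)&=\frac1{|A|}\,e^{(U(s;D)-Q(s,a;D))/\tau}.
\end{aligned}\tag{3.1}
$$
These functions are measurable and symmetric in the entries of $D$. At any given state they can be computed from finitely many evaluations of $f$ and $r$. Write $W_{i:m}=(W_i,\ldots,W_m)$ and $\pi_m=\pi(\cdot|\cdot\,;W_{1:m})$.

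> **Algorithm 1: Urn Planning, $\mathrm{UP}(\gamma,\tau,n)$**
>
> **Input:** Discount factor $\gamma$, temperature $\tau$, samples $W_{1:n}$.
>
> 1. Draw $N$ uniformly from $\{\lceil n/2\rceil,\ldots,n\}$.
> 2. **Return** the stationary policy $\hat\pi=\pi_N$.

**Theorem 1.** *There is an absolute constant $C_1\ge10$ with the following property. Let Assumption 1 hold, let $t$ be an integer with $t_{\rm mix}\le t\le(1-\gamma)^{-1}$, and set $\tau=t/\sqrt{nL}$. For every $s_0\in S$, the output of Algorithm 1 satisfies*
$$E\min\{v^*(s_0)-v^{\hat\pi}(s_0),\,t\}\le\frac{C_1t}{1-\gamma}\sqrt{\frac{L}{n}} .$$
*Hence, for $\epsilon\in(0,t]$, error $\epsilon$ at $s_0$ is achieved with probability $2/3$ using $O(t^2(1-\gamma)^{-2}\epsilon^{-2}\log|A|)$ samples.*

Appendix A contains the proof.

*Remark.* The reduction below uses the endpoint $\epsilon=t$. It is therefore essential that the bound has no additional burn-in term.

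### 3.2 An Optimal Sample Complexity Upper Bound for AMDPs

The right discount factor depends only on $n$ and $|A|$. Only the temperature depends on $t_{\rm mix}$, and we choose it by validation.

> **Algorithm 2: Reduction and Urn Planning**
>
> **Input:** $n_{\rm tot}$ samples, confidence parameter $\delta\in(0,1)$, any state $s_0$.
>
> 1. Set $K=\lceil\log_2(2/\delta)\rceil$, $n=\lfloor n_{\rm tot}/(2K)\rfloor$ and $T=\sqrt{n/L}/(2C_1)$. If $T<2$, return any policy. Otherwise set $\gamma=1-1/T$.
> 2. Form $K$ training batches of size $n$ and a disjoint validation set of size $Kn$.
> 3. For $1\le i\le K$ and $0\le k\le\log_2T$, obtain $\hat\pi_{i,k}$ by running $\mathrm{UP}(\gamma,2^k/\sqrt{nL},n)$ on batch $i$.
> 4. For each $(i,k)$, split the validation set into $16(K+k)$ groups of size $\ell_k=\lfloor Kn/(16(K+k))\rfloor$. Use each group as the noise for one trajectory of $\hat\pi_{i,k}$ from $s_0$. Let $\hat\alpha_{i,k}$ be a median of the trajectories' average rewards.
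> 5. **Return** a policy $\hat\pi_{i,k}$ maximizing $\hat\alpha_{i,k}-k/\sqrt n$.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the output $\hat\pi$ of Algorithm 2 satisfies*
$$\bar\alpha-\alpha^{\hat\pi}\le C\,t_{\rm mix}\sqrt{\frac{\log|A|\,\log(2/\delta)}{n_{\rm tot}}}.$$
*Thus $O(t_{\rm mix}^2\epsilon^{-2}\log|A|\log(2/\delta))$ samples suffice for every $\epsilon\in(0,1]$.*

Systems with unbounded buffers are rarely uniformly ergodic. The following extension uses a Lyapunov function instead. When that function is exponential in the queue lengths, it allows linear holding costs.

**Corollary 1.** *Suppose we are given a measurable $\Phi:S\to[1,\infty)$, constants $b,t\ge1$, and a state $s_0$ with $\Phi(s_0)\le b$. Replace the bound on rewards by $|r(s,a,w)|\le1+\log\Phi(s)$. Replace Assumption 1 by the requirement that each $\pi\in\Pi$ has an invariant law $\eta_\pi$ with*
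$$\|P_\pi^k(s,\cdot)-\eta_\pi\|_{\rm TV}\le\Phi(s)2^{-k/t},\qquad P_\pi^k\Phi(s)\le b\big(1+\Phi(s)2^{-k/t}\big)$$
*for all $s$ and $k$. Then, for $\epsilon\in(0,1]$, an $\epsilon$-optimal stationary policy can be learned with probability $1-\delta$ from*
$$O\big(t^2\epsilon^{-2}\log|A|\,\log^4(2tb/\epsilon)\log(2/\delta)\big)$$
*samples.*

Both results are proved in Appendix B.

## 4 Lower Bounds

The second power of $t_{\rm mix}$ is necessary, even in the generative model.

**Theorem 3.** *There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for integers $t\ge4$, $|S|\ge3$, $|A|\ge2$ and all $\epsilon\in(0,\epsilon_0]$. Suppose an algorithm uses $n$ independent samples per state-action pair and, on every MDP of this size with $t_{\rm mix}\le t$, returns an $\epsilon$-optimal stationary policy with probability at least $2/3$. Then*
$$n\ge c_0\,\frac{t}{\epsilon^2}\min\{t\log|A|,\ \log(|S||A|)\}.$$

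**Corollary 2.** *In the setting of Theorem 3, the minimax sample size per pair is*
$$\Theta\big(t\epsilon^{-2}\min\{t\log|A|,\ \log(|S||A|)\}\big).$$

To see this, use the following result of Zurek and Chen (2026a). For a finite weakly communicating MDP whose optimal bias span is at most a known $H$, $n$ samples per pair give error at most $802\sqrt{H\log(8|S||A|/\delta)/n}$ with probability $1-\delta$. Uniformly ergodic MDPs are weakly communicating, and Lemma 1(i) permits $H=2t$. Theorem 2 supplies the other term in the minimum.

In the tabular bound, $H$ can stand in for $t_{\rm mix}$. In Theorem 2 it cannot.

**Theorem 4.** *For every $n\ge1$ there are a finite system $(f,r)$ with two actions and a finite family of noise laws such that:*

*(i) Under each law, every stationary policy is irreducible and aperiodic, and the optimal bias is constant, so $H=0$.*

*(ii) For every algorithm using $n$ samples, some law in the family gives $\bar\alpha-\alpha^{\hat\pi}\ge1/8$ with probability at least $0.95$.*

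Theorems 3 and 4 are proved in Appendix E.

*Remark.* In Theorem 4 the same noise coordinate acts at many states, as demand does in an inventory model. The learner may be right at nearly all states, but the chain spends its time where the learner is wrong.

## 5 Concluding Remarks

On general state spaces, uniform ergodicity replaces the factor $\log(|S||A|)$ of the tabular theory by $t_{\rm mix}\log|A|$. A bound on the optimal bias span gives no such replacement.

Our results concern data, and Algorithm 1 takes exponential time per decision. Some exponential cost is unavoidable when $f$ and $r$ are black boxes, since a reward can be hidden in a deep tree (Kearns et al., 2002). Our output policy is also randomized. We do not know whether a deterministic policy, such as the ordinary plug-in policy, attains the same rate.

Two further questions remain. One is the sharp dependence on $\delta$. The other is what happens between Theorems 2 and 4, when only an optimal policy is assumed to mix quickly.

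# Appendices

## A Statistical Properties of the Urn Policy

Throughout Appendices A and C, we assume the hypotheses of Theorem 1 and set
$$T=(1-\gamma)^{-1},\qquad x=T\sqrt{L/n},\qquad M=\lfloor n/8\rfloor .$$
The goal is a bound of $Ctx$. This is trivial if $x>1/10$, so assume $x\le1/10$. Then
$$M\ge n/16,\qquad \tau LT=tx,\qquad T\gamma^M\le T^2/M\le24x^2.\tag{A.1}$$
Let $J$ be an independent geometric variable with $P(J>j)=\gamma^j$ for $j\ge0$. It has $EJ=T$ and $EJ^3\le6T^3$. We will use the entropy inequality
$$E_{\mathsf P}F\le \mathrm{KL}(\mathsf P\|\mathsf R)+\log E_{\mathsf R}e^F.\tag{A.2}$$

Let $V=T-v^*$ be the optimal discounted cost. Define the action gap
$$\Delta(s,a)=1-\bar r(s,a)+\gamma PV(s,a)-V(s).$$
The Bellman equation and Lemma 1(i) give $0\le\Delta\le3t$. Put $G_k=\sum_{j<k}\Delta(Z_j)$. Telescoping shows that $v^*(s)-v^\pi(s)=E_s^\pi G_J$. The next lemma, proved in Appendix D, allows us to truncate $G_J$.

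**Lemma 2.** *For all $\pi\in\Pi$, $\ \min\{v^*(s_0)-v^\pi(s_0),t\}\le28\,E^\pi_{s_0}\min\{G_J,t\}$.*

For the analysis, extend the data to an infinite i.i.d. sequence. The *urn process of size $m$* is
$$X_0=s_0,\qquad A_j\sim\pi_{m-j}(\cdot|X_j),\qquad X_{j+1}=f(Z_j,W_{m-j}),\qquad 0\le j<m,$$
with actions generated from independent uniform variables. Write $E_m$ for expectation under this process, including over the data. Induction on $j$ gives the following property.

**(Sym)** Given the uniform variables and the past noises $W_{m-j+1:m}$, the history through $Z_j$ is a symmetric function of $W_{1:m-j}$.

Define
$$u_m=E\,U(s_0;W_{1:m}),\qquad \kappa(m,j,l)=E_m\,\mathrm{KL}\big(\pi_{m-j}(\cdot|X_j)\,\big\|\,\pi_{m-j-l}(\cdot|X_j)\big).$$

**Proposition A.1.** *For all $m$, $u_m\le V(s_0)+tx$. For $1\le l<m$,*
$$\tau\sum_{j<m-l}\gamma^j\kappa(m,j,l)\le u_m-u_{m-l}.$$

**Proposition A.2.** *For every $m\ge n/2$,*
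$$|u_m-V(s_0)|\le Ctx\qquad\text{and}\qquad\sum_{j<M}\gamma^jE_m\Delta(Z_j)\le Ctx .$$

Both are proved in Appendix C.

### A.1 Proof of Theorem 1

Condition on $N$ and on $J=k\le M$, and put $m=N+k$. Consider two processes of length $k$, both driven by $W_m,W_{m-1},\ldots,W_{N+1}$. The first is the urn process. The second uses $\pi_N$ at every step. The driving noises are independent of $W_{1:N}$, so the second process is a true trajectory of $\pi_N$.

Let $\mathsf P$ and $\mathsf R$ be the respective laws of $(W_{1:m},A_0,\ldots,A_{k-1})$. By the chain rule,
$$\mathrm{KL}(\mathsf P\|\mathsf R)=\sum_{j<k}\kappa(m,j,k-j).$$
Apply (A.2) to $F=-\min\{G_k,t\}/t$, and use $e^{-y}\le1-y/2$ on $[0,1]$. This yields
$$E_{\mathsf R}\min\{G_k,t\}\le2\sum_{j<k}\big[E_m\Delta(Z_j)+t\,\kappa(m,j,k-j)\big].\tag{A.3}$$

Now average over $N$ and $k\le M$. The change of variables $(N,k,j)\mapsto(m,l,j)$, with $l=k-j$, is injective. Each term receives weight at most
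$$\frac2n\,(1-\gamma)\gamma^{l-1}\,\gamma^j .$$
The indices satisfy $j<M$, $j<m-l$, $m-l\ge n/2$ and $m\le n+M$.

At most $n$ values of $m$ occur. By Proposition A.2, the average of the $\Delta$ terms is therefore at most $Ctx$. By Proposition A.1, the average of the $\kappa$ terms is at most
$$\frac2{n\tau}\sum_{l\ge1}(1-\gamma)\gamma^{l-1}\sum_{m\ge l+n/2}(u_m-u_{m-l}).$$
The inner sum telescopes, and Proposition A.2 bounds it by $Cltx$. The whole expression is thus at most $CTtx/(n\tau)=Cx^2$.

The event $J>M$ contributes at most $t\gamma^M$. Using (A.1),
$$E\big[E_{s_0}^{\hat\pi}\min\{G_J,t\}\big]\le Ctx+Ctx^2+t\gamma^M\le Ctx .$$
Lemma 2 completes the proof. ∎

## B Reduction Bound and Optimal Sample Complexity for AMDPs

### B.1 Proof of Theorem 2

If $T<2t_{\rm mix}$, the claimed bound exceeds one for a large enough $C$. Otherwise choose $k_*$ so that $t=2^{k_*}\in[t_{\rm mix},2t_{\rm mix})$. Then $t\le T$.

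**A good candidate exists.** Theorem 1 and the choice of $T$ give
$$E\min\{v^*(s_0)-v^{\hat\pi_{i,k_*}}(s_0),t\}\le t/2.$$
So each $\hat\pi_{i,k_*}$ has discounted error below $t$ with probability at least $1/2$, independently over $i$. With probability at least $1-\delta/2$, this holds for some $i_*$. By Lemma 1(ii),
$$\bar\alpha-\alpha^{\hat\pi_{i_*,k_*}}\le(8t+t+8t)/T\le Ct\sqrt{L/n}.$$

**Validation is accurate.** Condition on the candidates. Let $r_j$ be the realized rewards on a trajectory of a policy $\pi$. Expand the square below, and apply Lemma 1(ii) to the rewards after time $j$. This gives
$$E\Big(\sum_{j<\ell}(r_j-\alpha^\pi)\Big)^2\le\ell+2\ell\cdot8t\le17t\ell .$$
By Chebyshev's inequality, each trajectory average is within $\sqrt{68t/\ell_k}$ of $\alpha^\pi$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-2(K+k)}$. These probabilities sum over $(i,k)$ to at most $2^{-K}\le\delta/2$.

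Since $n=4C_1^2T^2L\ge16(1+k)$, we have $\ell_k\ge n/(32(1+k))$. On the good event, for all $(i,k)$,
$$|\hat\alpha_{i,k}-\alpha^{\hat\pi_{i,k}}|\le47\sqrt{t(1+k)/n}\le(554t+k)/\sqrt n .$$

**Selection.** The selection rule now gives
$$\alpha^{\hat\pi}\ge\hat\alpha_{i_*,k_*}-\frac{k_*+554t}{\sqrt n}\ge\alpha^{\hat\pi_{i_*,k_*}}-\frac{1108t+2k_*}{\sqrt n}.$$
The theorem follows from $k_*\le t<2t_{\rm mix}$ and $n\ge n_{\rm tot}/(4K)$. ∎

### B.2 Proof of Corollary 1

The hypotheses imply $\eta_\pi[\Phi]\le b$. By uniform integrability, $\alpha^\pi$ is the mean reward under $\eta_\pi$. Put
$$\lambda=(C_2tb/\epsilon)^4,\qquad m=\lceil t\log_2\lambda\rceil,\qquad B=1+\log\lambda,\qquad \zeta=11mb^2/\lambda,$$
where the absolute constant $C_2$ is large enough that $3B\zeta\le\epsilon/4$. Define a truncated system on $S'=\{\Phi\le\lambda\}$ by redirecting to $s_0$ every transition that leaves $S'$. Its transition function is known.

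Fix $\pi\in\Pi$ and $s\in S'$. Run the two systems together until the first exit from $S'$ or time $m$, whichever comes first. Let $Y$ be the truncated state at that time. Then
$$E\Phi(Y)\le\Phi(s_0)+P^m_\pi\Phi(s)\le3b.$$

Restart the coupling from $Y$ and continue until time $2m$. Between $m$ and $2m$ steps remain. By Markov's inequality, an exit occurs during them with probability at most $2mb(1+3b)/\lambda$. The restarted untruncated chain ends within $3b/\lambda$ of $\eta_\pi$ in total variation.

Hence the truncated law at time $2m$ is within $\zeta\le1/8$ of $\eta_\pi$, for every initial state. It follows that the truncated system has $t_{\rm mix}\le2m$, and that its invariant law is within $\zeta$ of $\eta_\pi$. The two average rewards of $\pi$ differ by at most
$$2B\zeta+\eta_\pi\big[(1+\log\Phi)\mathbf 1\{\Phi>\lambda\}\big]\le2B\zeta+bB/\lambda\le\epsilon/4 .$$

Apply Theorem 2 to the truncated system, with reward $(r+B)/(2B)$ and accuracy $\epsilon/(4B)$. Extend the output by the uniform policy outside $S'$. The total error is at most $\epsilon$, and the sample size is $O(m^2B^2\epsilon^{-2}L\log(2/\delta))$. ∎

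## C Proofs of Key Propositions

### C.1 Proof of Proposition A.1

Let $\nu$ be the uniform law on $A$. By (3.1), every law $p$ on $A$ satisfies
$$\sum_ap(a)Q(s,a;D)+\tau\mathrm{KL}(p\|\nu)=U(s;D)+\tau\mathrm{KL}\big(p\|\pi(\cdot|s;D)\big).\tag{C.1}$$

Fix $k$, and let $Y$ be independent of $W_{1:k}$. Consider a process from $s_0$ with $A_j\sim p_j$ and $X_{j+1}=f(Z_j,W_{k-j})$. Suppose $p_j$ is a function of $(X_j,Y,W_{1:k-j})$ that is symmetric in $W_{1:k-j}$. Then $Z_j$ is also symmetric in $W_{1:k-j}$. Swapping $W_{k-j}$ with each coordinate of $W_{1:k-j}$ and averaging gives
$$E\big[c(Z_j,W_{k-j})+\gamma U(X_{j+1};W_{1:k-j-1})\big]=E\,Q(Z_j;W_{1:k-j}).$$
Combine this with (C.1), multiply by $\gamma^j$ and sum over $j<k$:
$$E\sum_{j<k}\gamma^j\big[c(Z_j,W_{k-j})+\tau\mathrm{KL}(p_j\|\nu)\big]=u_k+\tau\sum_{j<k}\gamma^jE\,\mathrm{KL}\big(p_j\|\pi_{k-j}(\cdot|X_j)\big).\tag{C.2}$$
We apply (C.2) three times.

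First, take $k=m$ and follow an optimal policy of the true DMDP. The left side is at most $V(s_0)+\tau LT$. This proves the first claim.

Second, take $k=m$ and $p_j=\pi_{m-j}(\cdot|X_j)$. This shows that $u_m$ is the expected regularized cost of the urn process of size $m$.

Third, take $k=m-l$, $Y=W_{m-l+1:m}$ and $p_j=\pi(\cdot|X_j;(Y,W_{1:k-j}))$. This process consists of the first $k$ steps of the urn process of size $m$ for the reordered list $(Y,W_{1:k})$. Regularized costs are nonnegative, so the left side of (C.2) is at most $u_m$.

In this third application, the $j$th divergence on the right compares the current urn with the same urn after $l$ specified entries are deleted. By (Sym), its expectation does not depend on which $l$ entries are specified. It therefore equals $\kappa(m,j,l)$, which proves the second claim. ∎

### C.2 Decoupling the Trajectory from the Sample

Fix $m\ge n/2$, and write
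$$\langle\psi\rangle=\sum_{j<M}\gamma^jE_m\psi(Z_j,W_{m-j}).$$
If the noise were fresh, the left side of the next bound would be nonpositive.

**Lemma 3.** *Let $\psi$ be bounded and measurable, with $\int e^{\psi(z,w)}\mu(dw)\le1$ for all $z$. Then $\langle\psi\rangle\le CtLT/n$.*

*Proof.* Let $\Psi(z)=\sum_{i=1}^M\psi(z,W_i)$. Then $Ee^{\Psi(z)}\le1$ for each fixed $z$. By (Sym),
$$E_m\psi(Z_j,W_{m-j})=E_m\Psi(Z_j)/M,\qquad j<M.\tag{C.3}$$
Fix $1\le k\le M$. Put $g=\min\{\Psi_+,kL\}$ and $F=\sum_{j<k}g(Z_j)$.

**Step 1: truncation.** The pair $Z_j$ is determined by $j+1$ actions and by $W_{m-j+1:m}$. These noises are independent of $W_{1:M}$. Summing over action sequences gives
$$E_me^{\Psi(Z_j)}\le|A|^{j+1}\le e^{kL},\qquad j<k.$$
Since $\Psi\le g+e^{\Psi-kL}$,
$$\sum_{j<k}E_m\Psi(Z_j)\le E_mF+k.\tag{C.4}$$

**Step 2: no stationary policy collects much of $g$.** For an integer $i\ge0$, run each of the $|A|^{it+1}$ fixed action sequences from $s_0$ with fresh noise. Take the expectation of $e^{\Psi(Z_{it})}$ over that noise, and let $\Gamma_i$ be the sum over all sequences. Thus $\Gamma_i$ is a function of $W_{1:M}$, and $E\Gamma_i\le|A|^{it+1}$.

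Every $\pi\in\Pi_D$ satisfies $\|P_\pi^{it}(s_0,\cdot)-\eta_\pi\|_{\rm TV}\le2^{-i}$. For each noise sequence, its trajectory follows one of these action sequences. Therefore
$$\eta_\pi\{s:\Psi(s,\pi(s))>y\}\le2^{-i}+\min\{1,e^{-y}\Gamma_i\}.$$
Choose $i=\lfloor y/(2tL)\rfloor$, and let $\rho$ be the integral of the right side over $y>0$. Then $\rho$ bounds the stationary mean of $g$ under all $\pi\in\Pi_D$ simultaneously. Moreover,
$$E\rho\le4tL+\int_0^\infty\min\{1,|A|e^{-y/2}\}\,dy=4tL+2L+2\le9tL.\tag{C.5}$$

**Step 3: the urn noise is nearly fresh.** Condition on the value of $W_{1:M}$, which fixes $g$ and $\rho$. Let
$$\mathcal H_j=(A_0,W_m,A_1,\ldots,W_{m-j+1},A_j),$$
and let $\mathsf P$ be the conditional law of $\mathcal H_{k-1}$. Define $\mathsf R$ by keeping the conditional law of each action given the preceding coordinates, while drawing each noise afresh from $\mu$. In terms of mutual information, the chain rule reads
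$$\mathrm{KL}(\mathsf P\|\mathsf R)=\sum_{j<k-1}I(W_{m-j};\mathcal H_j).$$

The variables $W_{M+1},\ldots,W_{m-j}$ are independent, and there are at least $n/4$ of them. By (Sym), each has the same mutual information with $\mathcal H_j$. They are also independent of the past noises. Hence
$$\frac n4\,I(W_{m-j};\mathcal H_j)\le I(W_{M+1:m-j};\mathcal H_j)=I(W_{M+1:m-j};A_{0:j}\mid W_{m-j+1:m})\le kL .$$
So $\mathrm{KL}(\mathsf P\|\mathsf R)\le4k^2L/n$, whatever the value of $W_{1:M}$.

**Step 4: change of measure.** Under $\mathsf R$, the process is the true system under a nonanticipative control. By Lemma 1(iii), every conditional expected tail sum of $g(Z_j)$ is at most $\Lambda=k\rho+2tkL$.

We use Khasminskii's moment argument. Start from
$$F^p\le p!\sum_{j_1\le\cdots\le j_p<k}g(Z_{j_1})\cdots g(Z_{j_p}).$$
Conditioning successively, from the last index to the first, gives $E_{\mathsf R}F^p\le p!\Lambda^p$. Hence $E_{\mathsf R}e^{F/(2\Lambda)}\le2$, and (A.2) yields
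$$E_{\mathsf P}F\le2\Lambda\,(\log2+4k^2L/n).$$
Average over $W_{1:M}$ and use (C.4) and (C.5):
$$\sum_{j<k}E_m\Psi(Z_j)\le CtL\,(k+k^3L/n).$$

Finally, take $k=\min\{J,M\}$ and average over $J$. The left side becomes $\sum_{j<M}\gamma^jE_m\Psi(Z_j)$. The right side is at most $CtLT(1+6x^2)$. The lemma follows from (C.3) and $M\ge n/16$. ∎

### C.3 Proof of Proposition A.2

Suppose $\phi(z,\cdot)$ has mean zero and variance $\sigma_\phi^2(z)$ under $\mu$, and that $\theta>0$ satisfies $\theta|\phi|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, Lemma 3 applies to $\psi=\theta\phi-\theta^2\sigma_\phi^2$. It gives
$$\langle\phi\rangle\le\theta\langle\sigma_\phi^2\rangle+\frac{CtLT}{\theta n}.\tag{C.6}$$

**Total variance.** Let $h=V-\inf V$, which takes values in $[0,2t]$. Let $\sigma^2=P(h^2)-(Ph)^2$. The Bellman equation implies $Ph(s,a)\ge h(s)-1$ for every action. Hence $(Ph)^2\ge h^2-4t$.

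With $\phi=P(h^2)-h^2\circ f$, it follows that
$$\sigma^2\le\phi+(h^2\circ f-h^2)+4t.$$
Summation by parts gives $\langle h^2\circ f-h^2\rangle\le4t^2$. Also, $|\phi|\le4t^2$ and $\sigma_\phi^2\le16t^2\sigma^2$. Applying (C.6) with $\theta=1/(32t^2)$,
$$\langle\sigma^2\rangle\le\tfrac12\langle\sigma^2\rangle+Ct^3LT/n+4t^2+4tT.$$
Since $t\le T$ and $t^2L/n\le1$, we conclude that $\langle\sigma^2\rangle\le CtT$.

**Bias of the urn.** Define
$$\xi(z,w)=1-\bar r(z)+\gamma PV(z)-c(z,w)-\gamma V(f(z,w)).$$
This function has mean zero in $w$, and satisfies $|\xi|\le3t$ and $\sigma_\xi^2\le1+2\sigma^2$. The choice $\theta=\sqrt{L/n}$ is allowed in (C.6), because $3t\theta\le3x\le1$. It gives $\langle\xi\rangle\le Ctx$.

Now telescope the identity $c+\gamma V\circ f-V=\Delta-\xi$ over the first $M$ steps. Since $u_m$ is the full regularized cost of the urn process,
$$u_m\ge\langle c\rangle\ge V(s_0)-T\gamma^M+\langle\Delta\rangle-\langle\xi\rangle\ge V(s_0)+\langle\Delta\rangle-Ctx .$$
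Both claims follow from $\Delta\ge0$ and the bound $u_m\le V(s_0)+tx$ in Proposition A.1. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

**(i)** For $\pi\in\Pi_D$, any two laws $P_\pi^t(s,\cdot)$ are within $1/2$ in total variation. Hence $\operatorname{sp}(P_\pi^jh)\le2^{-\lfloor j/t\rfloor}\operatorname{sp}(h)$. Summing over $j$ gives $\operatorname{sp}(v^\pi)\le2t$, and in particular $\operatorname{sp}(v^*)\le2t$.

For $\pi\in\Pi$, shift $v^\pi$ by a constant to obtain $u$ with $\sup u=R=-\inf u$. The policy evaluation equation gives $|u-P_\pi u|\le1$. Let $\pi'\in\Pi_D$ maximize $Pu(s,a)$ where $u(s)\ge0$, and minimize it elsewhere. The positive and negative parts of $u$ then satisfy $P_{\pi'}u_\pm\ge u_\pm-1$. Hence
$$\sup P^t_{\pi'}u_\pm\ge R-t .$$
Since $u_++u_-\le R$, we also have $\inf P^t_{\pi'}u_+\le t$. Thus $R-2t\le\operatorname{sp}(P_{\pi'}^tu_+)\le R/2$. So $R\le4t$ and $\operatorname{sp}(v^\pi)\le8t$.

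**(ii)** Let $y_k(s)=E_s^\pi\sum_{j<k}\bar r(Z_j)$. Then
$$y_k=v^\pi-P_\pi^kv^\pi+(1-\gamma)\sum_{j=1}^kP_\pi^jv^\pi .$$
Let $\gamma\to1$ along a sequence on which $(1-\gamma)v^\pi$ converges at one state, and call the limit $\alpha^\pi$. By (i), the convergence is uniform and $|y_k-k\alpha^\pi|\le8t$. The second bound follows from $v^\pi=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}y_k$.

**(iii)** Let $v$ be the optimal $\gamma$-discounted value for the reward $g$, attained by $\pi\in\Pi_D$. Then $\operatorname{sp}(v)\le2tB$ and $(1-\gamma)\eta_\pi[v]\le\rho$. For every action,
$$g(s,a)\le v(s)-Pv(s,a)+\rho+2tB(1-\gamma).$$
Sum along the trajectory, take conditional expectations, and let $\gamma\to1$. ∎

### D.2 Proof of Lemma 2

Let $R=v^*(s_0)-v^\pi(s_0)=E_{s_0}^\pi G_J$. By Lemma 1(i), $E_s^\pi G_J\le R+10t$ for all $s$. Put $y=R+13t$. We have
$$G_J^2\le2\sum_{j<J}\Delta(Z_j)\sum_{j\le i<J}\Delta(Z_i).$$
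Condition on $J>j$ and on the history through $Z_j$. Since $J$ is memoryless and $\Delta\le3t$, the inner sum has conditional mean at most $y$. Thus $EG_J^2\le2Ry$.

Using $\min\{G,y\}\ge G-G^2/(4y)$,
$$E\min\{G_J,t\}\ge\frac ty\,E\min\{G_J,y\}\ge\frac{tR}{2(R+13t)}\ge\frac{\min\{R,t\}}{28}.\qquad∎$$

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 3

Let $d\ge1$ be the largest integer with $d\le t$ and $2|A|^{d-1}+1\le|S|$. Either $d=t$, or $|S||A|\le|A|^{d+2}$. In both cases,
$$dL\ge\tfrac13\min\{tL,\log(|S||A|)\}.\tag{E.1}$$

**The instances.** The states are the action strings of length at most $d-1$, together with a good state and a bad state. Any remaining states are copies of the bad state. The reward is one at the good state and zero elsewhere.

Fix a hidden string $e\in A^d$ and $\theta\in(0,1/4]$, and put $q=2/t$. At every step, the system resets to the empty string with probability $q$. Otherwise it moves as follows.

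- At a string of length below $d-1$, the action is appended.
- At a string $u$ of length $d-1$, action $a$ causes an exit with probability $q$, and the state is otherwise unchanged. An exit leads to the good state with probability $\frac12+\theta\mathbf 1\{ua=e\}$, and to the bad state otherwise.
- The good and bad states are unchanged.

Since $(1-q)^t\le1/4$, every instance has $t_{\rm mix}\le t$.

**Average rewards.** A policy $\pi$ defines a law $p_\pi$ on $A^d$, by multiplying its action probabilities along each string. The exit time does not depend on the actions. Hence
$$\alpha^\pi=\beta\big(\tfrac12+\theta p_\pi(e)\big),$$
where $\beta$ is the stationary probability of an exit since the last reset.

With probability $(1-q)^{2t}\ge2^{-8}$, there was no reset in the last $2t$ steps. Given this, an exit has occurred with probability at least $1-(1-q)^t\ge1/2$. So $\beta\ge2^{-9}$.

Take $\theta=3\cdot2^9\epsilon$, which is at most $1/4$ for small $\epsilon_0$. Every $\epsilon$-optimal policy has $p_\pi(e)\ge2/3$, and so identifies $e$.

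**Testing.** The instance $e$ differs from the instance with $\theta=0$ at a single state-action pair. The relative entropy between their data laws is at most $4nq\theta^2$. Let $e$ be uniform. By data processing, identifying it with probability $2/3$ requires
$$4nq\theta^2\ge\mathrm{KL}\big(\mathrm{Ber}(2/3)\,\|\,\mathrm{Ber}(|A|^{-d})\big)\ge dL/C.$$
Thus $n\ge t\,dL/(C\epsilon^2)$, and (E.1) completes the proof. ∎

### E.2 Proof of Theorem 4

**The system.** Put $d=3^{n+1}$ and $\ell=24d$. The states are pairs $(i,y)\in\mathbb Z_d\times\{0,\ldots,\ell-1\}$, viewed as $d$ ladders with $\ell$ rungs each. The actions are $\pm1$.

For $\theta\in\{\pm1\}^d$, the noise $w\in\{\pm1\}^d$ has independent coordinates with $P(w_i=\theta_i)=2/3$. At $(i,y)$, action $a$ *succeeds* if $a=w_i$.

- A success pays one and moves up a rung. From the top rung it leads to $(i+1,0)$.
- A failure pays zero and leads to $(i,\max\{y-1,0\})$.

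Both outcomes always have probability at least $1/3$, so every policy is irreducible and aperiodic. Playing $\theta_i$ on ladder $i$ earns the maximal mean reward $2/3$ at every step. Hence $\bar\alpha=2/3$ and the optimal bias is constant. This proves (i).

**Crossing times.** Fix $\pi\in\Pi$ and a ladder $i$. Let $p_y$ be the success probability on rung $y$ when $\theta_i=+1$. When $\theta_i=-1$, it is $1-p_y$.

For $\theta_i=+1$, the mean time $m_y$ to advance from rung $y$ satisfies $m_0=1/p_0$ and $m_y=1/p_y+m_{y-1}(1-p_y)/p_y$. The mean time to cross the ladder is therefore
$$T_i^+=\sum_{0\le y'\le y<\ell}\frac1{p_{y'}}\prod_{k=y'+1}^{y}\frac{1-p_k}{p_k}.$$
In the corresponding time $T_i^-$ for $\theta_i=-1$, each product is replaced by its reciprocal. All prefactors are at least one. Since $u+1/u\ge2$,
$$T_i^++T_i^-\ge\ell(\ell+1).$$
Let $\hat\theta_i(\pi)$ be the sign with the smaller crossing time, with ties broken by a fixed rule. If $\hat\theta(\pi)\ne\theta$, a full tour of the ladders has mean duration at least $\ell^2/2$.

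During a tour, successes exceed failures by at most $d\ell$. When $\hat\theta(\pi)\ne\theta$, the renewal reward theorem therefore gives
$$\alpha^\pi\le\frac12+\frac{d\ell}{\ell^2}=\frac{13}{24}=\bar\alpha-\frac18 .$$

**Some sign is guessed wrongly.** Give $\theta$ the uniform prior. Given $n$ samples, its coordinates are independent, and each has posterior odds at most $2^n$. Any estimator, including $\hat\theta(\hat\pi)$, therefore equals $\theta$ with probability at most
$$\Big(1-\frac1{1+2^n}\Big)^d\le(1-3^{-n})^d\le e^{-3}<0.05 .$$
Hence (ii) holds for some $\theta$. ∎
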